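# Poisson control with gradient constraints and higher order elements – sharp orders for variational discrete and piecewise constant controls in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study distributed control of the Poisson equation with a pointwise bound on the gradient of the state and an $L^r$ control cost, $r\ge2$. The domain is smooth and convex, or a box, in dimension $d=2,3$. The state is approximated by Lagrange elements of degree $k$ on quasi-uniform meshes, for which the standard Ritz projection estimates are assumed. Up to a logarithm, the controls converge in $L^r$ with order $\frac2r\cdot\frac{s}{s+1}$, where $s=k$ for variational discretization and $s=\min\{k,2\}$ for piecewise constant controls. These orders are sharp up to logarithms if $d=3$, $k\ge2$, $r=2$ or $r\ge3$, and the mesh faces in some ball are uniformly transversal to one direction. In this setting variational discretization is strictly better than piecewise constant controls exactly when $k\ge3$. For $r=2$ no fixed degree gives first order, although the optimal control lies in $H^1$.

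**Mathematics Subject Classification (2020):** 49M25, 49K20, 65N15, 65N30

**Keywords:** Elliptic optimal control problem, gradient constraints, variational discretization, sharp error estimates, locking

## 1 Introduction

A bound on the temperature gradient is a common substitute for a bound on thermal stresses. To solve a control problem with such a constraint by a standard finite element code, one has to make two decisions. One chooses the polynomial degree of the state, and one either discretizes the control or leaves it undiscretized, as in the variational discretization of Hinze [16]. This paper determines how these decisions affect the order of convergence.

Optimality conditions with measure valued multipliers are due to Casas and Fernández [8]. For bounded controls and a mixed method, Deckelnick, Günther and Hinze [10] obtain order $\frac12$ up to a logarithm. Günther and Hinze [14] compare variational discrete and piecewise constant controls for linear elements and an $L^r$ cost with $r>d$. They prove $\|u-u_h\|_{L^r}\le Ch^{\frac1r(1-\frac dr)}$ for both, and their experiments do not separate the two methods either. Ortner and Wollner [18] derive such estimates without adjoint information. See also the survey [11] and the nonconforming method in [19]. To our knowledge, no published order for the control exceeds $\frac12$ when $d\ge2$. In one dimension Brenner, Sung and Wollner [5] reach first order with cubic Hermite elements, and they leave higher dimensions open.

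We treat the Laplacian on smooth convex domains and boxes, with elements of any degree $k$. Put $s=k$ for variational discretization and $s=\min\{k,2\}$ for piecewise constant controls. Under the standard estimates (2.1), (2.2), Theorems 2.2 and 2.3 give, for $d=2,3$ and $r\ge2$,

$$\|y-y_h\|^2+\|u-u_h\|_{L^r}^r\le C|\log h|\,h^{\frac{2s}{s+1}} .$$

Here $\|\cdot\|$ is the $L^2$-norm. Our main result, Theorem 3.1, is the converse for $d=3$, $k\ge2$, and $r=2$ or $r\ge3$. Under a transversality condition, which uniform meshes satisfy, there is one target $y_0\in L^2(\Omega)$ such that for both methods and all small $h$

$$\|u-u_h\|_{L^r}\ge c\,|\log h|^{-14}\,h^{\frac2r\cdot\frac{s}{s+1}} .$$

For $d=3$ and $r=2$ the worst case orders of the control on such meshes are therefore as follows.

| degree of the state | 2 | 3 | 4 | $k$ |
|---|---|---|---|---|
| variational discretization | 2/3 | 3/4 | 4/5 | $k/(k+1)$ |
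| piecewise constant controls | 2/3 | 2/3 | 2/3 | 2/3 |

The exponent has a simple origin. Over a long range of scales, the optimal control can behave like the logarithm of the distance to an active segment. Smoothing this profile at distance $\rho$ raises the cost by about $\rho^2$. A discrete state that resolves it down to $\rho$ cannot keep its slope along the segment constant, and this raises the cost by about $h^s\rho^{1-s}$. The two losses balance at $\rho=h^{s/(s+1)}$. The second effect is related to the locking that Babuška and Suri [1] found for anisotropic heat conduction on non-aligned meshes.

We now state the problem. Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded convex domain with smooth boundary, or a rectangular box. Let $\mathcal G:=(-\Delta)^{-1}$ with homogeneous Dirichlet conditions, so that $\|\mathcal Gv\|_{W^{2,q}}\le C\|v\|_{L^q}$ for $1<q<\infty$. Given $r\ge2$, $\alpha,\delta>0$ and $y_0\in L^2(\Omega)$, set

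$$\phi(t):=\frac\alpha r|t|^r,\qquad K:=\{z\in H_0^1(\Omega)\mid |\nabla z|\le\delta\text{ a.e.}\},$$

and consider

$$\min_{u\in L^r(\Omega)}J(u):=\frac12\|y-y_0\|^2+\int_\Omega\phi(u)\quad\text{subject to } y=\mathcal Gu\in K. \tag{1.1}$$

The control $0$ is feasible and $J$ is coercive and strictly convex, so there is a unique solution $u$, with state $y$.

Let $S_\tau$ be the Dirichlet heat semigroup. It commutes with $\mathcal G$. For $v\in L^\infty(\Omega)$, $z\in H^1_0(\Omega)$ and $i\ge0$ it has the usual smoothing properties

$$\|S_\tau v\|_{W^{i,\infty}}\le C\tau^{-i/2}e^{-c\tau}\|v\|_{L^\infty},\qquad \|S_\tau z\|_{H^{i+1}}\le C\tau^{-i/2}\|z\|_{H^1}. \tag{1.2}$$

On a box these follow by odd reflection. Jensen's inequality and the identity $\mathcal Gv-S_\tau\mathcal Gv=\int_0^\tau S_tv\,dt$ give

$$\int_\Omega\phi(S_\tau v)\le\int_\Omega\phi(v),\qquad\|\mathcal Gv-S_\tau\mathcal Gv\|\le\tau\|v\|. \tag{1.3}$$

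The first inequality holds for every nonnegative convex function that vanishes at $0$.

The regularity we need is obtained by the invariance method of Brezis and Stampacchia [6], see also [7]. Its counterpart for bounds on the state itself is in [9].

**Lemma 1.1.** *$S_\tau K\subset K$ for all $\tau>0$.*

*Proof.* Let $z\in K$. The distance to any supporting hyperplane of $\Omega$ is affine on $\Omega$ and dominates $|z|/\delta$. By comparison, $|S_\tau z|\le\delta\operatorname{dist}(\cdot,\partial\Omega)$. For $p\in\mathbb R^d$, the function $S_\tau z(x+p)-S_\tau z(x)$ is caloric on $\Omega\cap(\Omega-p)$ and is at most $\delta|p|$ on the parabolic boundary. The maximum principle gives the claim. ∎

**Theorem 1.2.** *The solution of (1.1) satisfies $u\in L^\infty(\Omega)$ and $\phi'(u)\in H_0^1(\Omega)$, with bounds that are uniform for $y_0$ in bounded subsets of $L^2(\Omega)$. The functional*

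$$\nu:=y_0-y+\Delta\phi'(u)\in H^{-1}(\Omega) \tag{1.4}$$

*satisfies*

$$\langle\nu,y-z\rangle\ge0\qquad\forall z\in K. \tag{1.5}$$

*Proof.* For integers $n\ge\alpha$ define $\phi_n$ by $\phi_n''=\min\{\phi'',n\}+\frac1n$ and $\phi_n(0)=\phi_n'(0)=0$. Let $u_n,y_n$ solve (1.1) over $L^2(\Omega)$ with $\phi_n$ in place of $\phi$, and put $g_n:=y_0-y_n$. Then $\|g_n\|\le\|y_0\|$ and

$$\int_\Omega\phi_n'(u_n)(u_n-v)\le\int_\Omega g_n(y_n-\mathcal Gv)\qquad\text{whenever }v\in L^2(\Omega),\ \mathcal Gv\in K.$$

Take $v=S_\tau u_n$ and apply (1.3) with the convex function $\phi_n(t)-t^2/(2n)$. This yields

$$\tau^{-1}\int_\Omega u_n(u_n-S_\tau u_n)\le n\|g_n\|\,\|u_n\|.$$

Letting $\tau\to0$ in the eigenfunction expansion shows $u_n\in H_0^1(\Omega)$, and hence $\phi_n'(u_n)\in H_0^1(\Omega)$. Next take $v=-\Delta S_\tau z$ with $z\in K$ and let $\tau\to0$. We obtain

$$\int_\Omega\nabla\phi_n'(u_n)\cdot\nabla(y_n-z)\le\int_\Omega g_n(y_n-z)\qquad\forall z\in K. \tag{1.6}$$

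For $\kappa\ge0$ the function $z=\min\{y_n,S_\tau y_n+\tau\kappa\}$ lies in $K$, and $(y_n-z)/\tau\to(u_n-\kappa)_+$ in $H_0^1(\Omega)$. Therefore

$$\int_{\{u_n>\kappa\}}\phi_n''(u_n)|\nabla u_n|^2\le\int_\Omega g_n(u_n-\kappa)_+ . \tag{1.7}$$

The same holds for $-u_n,-g_n$. We have $\phi_n''(t)\ge\alpha$ for $|t|\ge1$. So (1.7) and the embedding $H^1\subset L^6$ give

$$|\{u_n>\kappa'\}|\le C(\kappa'-\kappa)^{-6}\,|\{u_n>\kappa\}|^2\qquad(\kappa'>\kappa\ge1).$$

Stampacchia's iteration [17, Ch. II, Lemma B.1] now bounds $\|u_n\|_{L^\infty}$ independently of $n$. Then (1.7) with $\kappa=0$ bounds $\phi_n'(u_n)$ in $H_0^1(\Omega)$.

For large $n$ we have $\phi_n'(u_n)=\phi'(u_n)+u_n/n$. Along a subsequence, $u_n$ thus converges boundedly a.e. to a feasible $u$, with $\phi_n'(u_n)\rightharpoonup\phi'(u)$ and $y_n\to\mathcal Gu$ in $H_0^1(\Omega)$. In the limit (1.6) becomes (1.5). By convexity, $u$ is the solution of (1.1). ∎

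Since $\phi(t')\ge\phi(t)+\phi'(t)(t'-t)+c|t'-t|^r$, we have

$$J(v)\ge J(u)+\langle\nu,y-\mathcal Gv\rangle+c\|v-u\|_{L^r}^r\qquad\forall v\in L^r(\Omega). \tag{1.8}$$

This inequality does not use optimality. It holds for any bounded $u$ with $\phi'(u)\in H^1_0(\Omega)$, if $y=\mathcal Gu$ and $\nu$ is defined by (1.4).

**Remark 1.3.** In the notation of [14], the adjoint state is $-\phi'(u)$ and $\nu=-\operatorname{div}\vec\mu$. The control in the numerical example of [14] jumps across a circle. That example has an additional discontinuous source in the state equation and is not of the form (1.1).

## 2 Finite element discretization

Let $\mathcal T_h$ be conforming, shape regular, quasi-uniform simplicial triangulations of $\bar\Omega$, with curved boundary elements if $\Omega$ is smooth. Let $X_{h0}\subset H_0^1(\Omega)$ be the Lagrange space of degree $k\ge1$, let $R_h$ be the Ritz projection, and put $\mathcal G_h:=R_h\mathcal G$. Throughout we assume, for $z$ vanishing on $\partial\Omega$, the standard estimates

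$$\|z-R_hz\|\le Ch^{i+1}\|z\|_{H^{i+1}}\qquad(1\le i\le k), \tag{2.1}$$

$$\|z-R_hz\|_{W^{1,\infty}}\le Ch^{i}\|z\|_{W^{i+1,\infty}}\qquad(0\le i\le k). \tag{2.2}$$

For boxes see [4, Chs. 5, 8] and [15]. For suitably fitted curved elements see [2], [20], and [14, (2.8)] for $k=1$. The discrete problem is

$$\min_{u_h\in U_h}J_h(u_h):=\frac12\|y_h-y_0\|^2+\int_\Omega\phi(u_h)\quad\text{subject to }y_h=\mathcal G_hu_h\in K. \tag{2.3}$$

For variational discretization $U_h=L^r(\Omega)$ and $s:=k$. For piecewise constant controls, $U_h$ consists of the functions that are constant on each element, and $s:=\min\{k,2\}$. In both cases there is a unique solution $u_h$, and comparison with $0$ gives $\|u_h\|_{L^r}\le C$.

On a straight element with $k\le2$, it suffices to impose the constraint at the vertices. Proposition 3.6 treats finitely many constraints for any $k$ on boxes.

From now on $h$ is small, and

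$$\ell:=|\log h|,\qquad H:=h^{\frac s{s+1}},\qquad\text{so that}\quad h^s=H^{s+1}.$$

As in [18], we compare optimal values by means of feasible competitors. Here the competitors are first smoothed at the scale $H$.

**Lemma 2.1.** *For both choices of $U_h$ and $h\le\rho\le1$,*

$$J_h(u_h)\ge J(u)+\langle\nu,y-S_{\rho^2}y_h\rangle-C\big(\rho^2+h^{s+1}\rho^{-s}\big). \tag{2.4}$$

*In particular $J(u)\le J_h(u_h)+CH^2$.*

*Proof.* Let $v:=S_{\rho^2}u_h$. By (1.3) and (2.1), $\|\mathcal Gv-y_h\|\le C\rho^2$ and $J(v)\le J_h(u_h)+C\rho^2$. Now $\mathcal G-\mathcal G_h$ is symmetric and $\mathcal G\nu\in H_0^1(\Omega)$. So (2.1) and (1.2) give

$$|\langle\nu,\mathcal Gv-S_{\rho^2}y_h\rangle|=\Big|\int_\Omega u_h\,(I-R_h)S_{\rho^2}\mathcal G\nu\Big|\le Ch^{s+1}\rho^{-s}.$$

Inserting $v$ into (1.8) proves (2.4). The pairing in (2.4) is nonnegative by Lemma 1.1 and (1.5). For $\rho=H$ we have $h^{s+1}\rho^{-s}=hH\le H^2$. ∎

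**Theorem 2.2.** *For variational discretization with $k\ge2$,*

$$|J(u)-J_h(u_h)|+\|y-y_h\|^2+\|u-u_h\|_{L^r}^r\le Ch^{\frac{2k}{k+1}}.$$

*For $k=1$ the same holds with an additional factor $\ell$.*

*Proof.* Let $v:=S_{H^2}u$, so that $\mathcal Gv=S_{H^2}y\in K$. By (1.8), (1.5) and (1.3),

$$c\|u-v\|_{L^r}^r\le J(v)-J(u)\le CH^2. \tag{2.5}$$

We have $\mathcal Gv=\int_{H^2}^\infty S_\tau u\,d\tau$ with $u$ bounded. Hence (1.2) bounds $\|\mathcal Gv\|_{W^{s+1,\infty}}$ by $CH^{1-s}$ if $s\ge2$, and by $C\ell$ if $s=1$. From (2.2) we get

$$\|\mathcal G_hv-\mathcal Gv\|_{W^{1,\infty}}\le\eta, \tag{2.6}$$

where $\eta=CH^2$ for $s\ge2$ and $\eta=C\ell H^2$ for $s=1$.

The control $\hat u:=\frac{\delta}{\delta+\eta}v$ is therefore feasible for (2.3), and $\|\mathcal G_h\hat u-y\|\le C\eta$. Using (1.3) and Lemma 2.1 we find

$$J_h(u_h)\le J_h(\hat u)\le J(u)+C\eta\le J_h(u_h)+C\eta. \tag{2.7}$$

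Optimality of $u_h$ and uniform convexity imply

$$\tfrac12\|\mathcal G_h\hat u-y_h\|^2+c\|\hat u-u_h\|_{L^r}^r\le J_h(\hat u)-J_h(u_h)\le C\eta. \tag{2.8}$$

Together with (2.5) and $\|\hat u-v\|_{L^r}\le C\eta$, this proves the theorem. ∎

**Piecewise constant controls.** Projecting the competitor onto $U_h$ perturbs the gradient of its state by about $h^2/H$, whatever the value of $k$. This is why $s$ stops at $2$.

**Theorem 2.3.** *For piecewise constant controls, with $s=\min\{k,2\}$,*

$$|J(u)-J_h(u_h)|+\|y-y_h\|^2+\|u-u_h\|_{L^r}^r\le C\ell\,h^{\frac{2s}{s+1}}.$$

*Proof.* Let $v:=S_{H^2}u$ again, so that (2.5) and (2.6) hold. Let $Q_h$ take element means. Then $f:=Q_hv-v$ has zero element means, and $\|f\|_{L^\infty}\le Ch/H$ by (1.2).

The Green function of a convex domain satisfies $|\nabla_xG|\le C|x-x'|^{1-d}$ and $|\nabla_x\nabla_{x'}G|\le C|x-x'|^{-d}$, see [12, 13]. We use the first bound on elements within distance $2h$ of $x$. On the others we use the second bound and the vanishing means. Since $s\le2$, this gives

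$$\|\mathcal Gf\|_{W^{1,\infty}}\le C\ell h\|f\|_{L^\infty}\le C\ell h^2/H\le C\ell H^2.$$

By (2.2) with $i=0$ and (2.6), $\|\mathcal G_hQ_hv-\mathcal Gv\|_{W^{1,\infty}}\le\eta:=C\ell H^2$. Thus $\hat u:=\frac\delta{\delta+\eta}Q_hv$ is feasible.

Because $\phi'(Q_hv)$ is piecewise constant, $\int\phi(Q_hv)+c\|f\|_{L^r}^r\le\int\phi(v)$. Hence

$$J_h(\hat u)+c\|f\|_{L^r}^r\le J(u)+C\eta\le J_h(u_h)+C\eta .$$

This yields (2.7), (2.8) and $\|f\|_{L^r}^r\le C\eta$. We conclude as before. ∎

## 3 An example in which the orders are attained

Let $d=3$. We impose the following condition on the meshes.

**(M)** There are a ball $B\Subset\Omega$, a unit vector $a$ and $c_0>0$ such that, for small $h$, the elements meeting $B$ are straight and the unit normals $n_\Sigma$ of their faces $\Sigma$ satisfy $|a\cdot n_\Sigma|\ge c_0$.

Such a vector $a$ exists whenever these normals belong to a finite set independent of $h$. Examples are cubic grids with each cube split into six tetrahedra, and their affine images.

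**Theorem 3.1.** *Let $d=3$, and let $r=2$ or $r\ge3$. Given $B$ and $a$, there is $y_0\in L^2(\Omega)$ with the following property. For every family of meshes satisfying (M), every $k\ge2$ and both choices of $U_h$, there is $c>0$ such that for all sufficiently small $h$*

$$\|u-u_h\|_{L^r}\ge c\,\ell^{-14}h^{\frac2r\cdot\frac s{s+1}},\qquad\|u-u_h\|_{L^\infty}\ge c\,\ell^{-4}.$$

Combining this with Theorems 2.2 and 2.3 gives the comparison of the two methods.

**Corollary 3.2.** *In the setting of Theorem 3.1, the $L^r$ control errors of the two methods agree up to logarithms if $k=2$. If $k\ge3$, the variational discrete error divided by the piecewise constant error is at most $C\ell^{14}h^{\frac2r(\frac k{k+1}-\frac23)}$, which tends to zero.*

For the proof of Theorem 3.1 we may assume $B=B_R(0)$. After dividing $u,y,y_0$ by $\delta$ and changing $\alpha$, we may also assume $\delta=1$. The symbol $D^i$ denotes derivatives of order $i$.

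**Rigidity of discrete states.** If a discrete state has almost constant slope in a transversal direction, then its derivatives of order $s-1$ of the Laplacian are weakly small.

**Lemma 3.3.** *Let $k\ge2$, and let $a'$ be a unit vector with $|a'\cdot n_\Sigma|\ge c_0/2$ for the faces in (M). Let $\psi\in C_c^\infty(B)$ satisfy $|D^i\psi|\le Ch^{-i}$ for $i\le s$. Let $\mathcal O\subset B$ contain the closed $2h$-neighbourhood of $\operatorname{supp}\psi$. Then, for the derivative $\partial$ in any unit direction,*

$$\Big|\int_\Omega y_h\,\Delta\partial^{s-1}\psi\Big|\le Ch^{-s}\|1-\partial_{a'}y_h\|_{L^1(\mathcal O)}.$$

*Proof.* We may replace $y_h$ in the integral by $z:=y_h-a'\cdot x$. Let $z_T$ be the polynomial that equals $z$ on $T$. For $T$ meeting $\operatorname{supp}\psi$, let $\omega_T$ be the union of the elements sharing an edge with $T$, and put $M_T:=\|\partial_{a'}z\|_{L^1(\omega_T)}$.

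If $T',T''\subset\omega_T$ share a face, then $z_{T'}-z_{T''}$ vanishes on the plane of that face. From any point of $\omega_T$, this plane is reached by moving a distance at most $Ch$ along $\pm a'$. On these paths $|\partial_{a'}(z_{T'}-z_{T''})|\le Ch^{-3}M_T$, by equivalence of norms for polynomials. Going around the edges of $T$ and using inverse estimates, we obtain

$$\|D^i(z_T-z_{T'})\|_{L^\infty(\omega_T)}\le Ch^{-2-i}M_T\qquad(T'\subset\omega_T). \tag{3.1}$$

Now integrate by parts $s+1$ times on each element. With $[\cdot]$ denoting jumps,

$$\Big|\int_\Omega z\,\Delta\partial^{s-1}\psi\Big|\le\sum_T\int_T|\partial^{s-1}\Delta z_T|\,|\psi|+C\sum_\Sigma\sum_{i=1}^s\int_\Sigma|[D^iz]|\,|D^{s-i}\psi|.$$

By (3.1) the face terms are at most $Ch^{-s}\sum_TM_T$. If $s=k$, the volume terms vanish and we are done.

There remains the case of piecewise constant controls with $k\ge3$ and $s=2$. We use edge based test functions, similar to those in the stability proof for Hood–Taylor elements [3]. Let $E$ be an edge of $T$ and let $\lambda_1,\lambda_2$ be the hat functions of its endpoints. Let $\partial_E$ be the unit derivative from the first endpoint to the second. Put $P:=\partial_E\Delta z_T$, a polynomial of degree at most $k-3$, and

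$$v_h:=\partial_E(\lambda_1^2\lambda_2^2P)=\frac2{|E|}\lambda_1\lambda_2(\lambda_1-\lambda_2)P+\lambda_1^2\lambda_2^2\,\partial_EP .$$

The right-hand side shows that $v_h\in X_{h0}$, with support in the elements containing $E$. Each face of such an element either contains $E$ or has $\lambda_1\lambda_2=0$ on it. By the divergence theorem, $v_h$ has zero mean on every element. Hence $\int\nabla z\cdot\nabla v_h=\int u_hv_h=0$, and (3.1) gives

$$ch^3\|P\|_{L^\infty(T)}^2\le\int\lambda_1^2\lambda_2^2P^2=\int\nabla z_T\cdot\nabla v_h=\int\nabla(z_T-z)\cdot\nabla v_h\le Ch^{-2}M_T\|P\|_{L^\infty(T)}.$$

The edge directions of $T$ span $\mathbb R^3$, uniformly by shape regularity. So $\|\nabla\Delta z_T\|_{L^1(T)}\le Ch^{-2}M_T$, which bounds the volume terms. ∎

**A smooth state with infinitely many active segments.** Choose coordinates with $a=(1,0,0)$. Take $\beta\in C_c^\infty(0,R)$ with $\beta'=1$ on a compact interval $I$ of positive length and $|\beta'|<1$ elsewhere. On the unit sphere let

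$$W(\omega):=c_1\big(\omega_3^2+e^{-2/|\omega_2|}\sin^2(\pi/\omega_2)\big).$$

This function is smooth. For small $c_1>0$ it satisfies $W\le\frac12$ and $|\nabla_{S^2}W|^2\le W/2$. Define

$$b(x):=\beta(|x|)\big(1-W(x/|x|)\big),\qquad u_b:=-\Delta b,\qquad g_b:=-\Delta\phi'(u_b).$$

Since $r=2$ or $r\ge3$, we have $\phi'\in C^{1,1}_{\rm loc}$, so $g_b$ is bounded. This is the only use of the restriction on $r$. From $|\beta(|x|)|\le|x|$ we get

$$1-|\nabla b|^2\ge\tfrac12\big(1-\beta'^2+W\big). \tag{3.2}$$

Choose compact intervals $I_1,I_2$ with $I\subset\operatorname{int}I_1$ and $I_1\subset\operatorname{int}I_2$. If they are close to $I$ and $c_1$ is small, then $u_b\le-c<0$ for $|x|\in I_2$. Near these values of $u_b$, the function $\phi'$ is smooth and has a smooth inverse $\Lambda$ with $\Lambda'\ge c$.

The function $W$ vanishes at the points $a_j:=(\sqrt{1-j^{-2}},\,j^{-1},\,0)$, which tend to $a$. Fix a large $j$. We suppress $j$ in most of the notation, and all constants are independent of $j$. Put

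$$N:=e^j,\qquad m:=N^{-4},\qquad\epsilon:=e^{-N}.$$

Write $x=ta_j+\xi$ with $\xi\in a_j^\perp\cong\mathbb R^2$, and set

$$Z:=\{t\in I,\ |\xi|<1/N\},\qquad V_\lambda:=\{x\mid\operatorname{dist}(x,I_1a_j)<\lambda/N\}.$$

For large $j$, the sets $V_6$ lie in $\{|x|\in I_2\}$ and are pairwise disjoint. For $|\omega-a_j|\le C/N$ we have $W(\omega)\ge cN^{-2}|\omega-a_j|^2$. Thus (3.2) yields

$$1-|\nabla b|^2\ge cN^{-2}|\xi|^2\ \text{ in }Z,\qquad 1-|\nabla b|^2\ge cN^{-4}\ \text{ in }V_6\setminus V_1. \tag{3.3}$$

Moreover $\nabla b=a_j$ on $Ia_j$, and $|\nabla b|\le1$ everywhere. Taylor's formula therefore gives

$$|\nabla_\xi b|\le C|\xi|,\qquad0\le1-\partial_tb\le C|\xi|^2\qquad\text{in }Z. \tag{3.4}$$

**Logarithmic profiles.** Fix $0\le\theta\in C_c^\infty(\operatorname{int}I)$ and an open interval $I_0$ on which $\theta\ge c$ and $\theta'\ge c$. Put $\sigma:=(|\xi|^2+\epsilon^2)^{1/2}$. Our approximate multiplier is

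$$\mu:=m\,\theta(t)\,\Delta_\xi\log\sigma=2m\,\theta(t)\,\epsilon^2\sigma^{-4}\ \text{ in }Z,\qquad\mu:=0\ \text{ elsewhere}.$$

With $u_*(t):=u_b(ta_j)$, define $F$ on $Z$ by

$$\phi'(u_*+F)=\phi'(u_*)-m\,\theta'(t)\log\sigma . \tag{3.5}$$

Let $\chi$ be a smooth cutoff, compactly supported in the unit disc and equal to $1$ on the disc of radius $\frac12$. Set

$$w:=\chi(N\xi)\,|\xi|^2\int_0^1\lambda\log\lambda\;F(t,\lambda\xi)\,d\lambda,\qquad\tilde y:=b+w,\qquad\tilde u:=-\Delta\tilde y .$$

Then $w$ is smooth and supported in $Z$. Since $F$ is radial in $\xi$, we have $-\Delta_\xi w=F$ for $|\xi|<1/(2N)$. Hence

$$\tilde u=u_b+F-\partial_t^2w\qquad\text{in }Z\cap\{|\xi|<1/(2N)\}. \tag{3.6}$$

In $Z$ we have $|\log\sigma|\le N$ and $N\le2/\sigma$. Also $mN$ is small, and $\sigma(\lambda\xi)\ge\lambda\sigma(\xi)$ for $0\le\lambda\le1$. The chain rule therefore gives, for all $i$ and all multi-indices $\gamma$,

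$$|\partial_t^i\partial_\xi^\gamma F|+\big|\partial_t^i\partial_\xi^\gamma\big(w/|\xi|^2\big)\big|\le C\,mN\sigma^{-|\gamma|}\qquad\text{in }Z. \tag{3.7}$$

In particular $|\tilde u-u_b|\le CmN$.

**Lemma 3.4.** *For large $j$ we have $\tilde y\in K$ and $\int\mu\,(1-\partial_t\tilde y)\le C\epsilon^2$. The function*

$$\tilde g:=-\Delta\phi'(\tilde u)-\partial_t\mu$$

*equals $g_b$ outside $Z$ and satisfies $\|\tilde g-g_b\|\le CN^{-3/2}$.*

*Proof.* By (3.7), $|\partial_tw|\le CmN|\xi|^2$ and $|\nabla w|\le CmN|\xi|$. With (3.3) and (3.4) this gives, in $Z$,

$$|\nabla\tilde y|^2\le1-cN^{-2}|\xi|^2+CN^{-3}|\xi|^2\le1 .$$

Also $1-\partial_t\tilde y\le C|\xi|^2$ and $\int_Z\sigma^{-2}\le CN$. So $\int\mu(1-\partial_t\tilde y)\le CmN\epsilon^2\le C\epsilon^2$.

For the last claim it suffices to show $|\tilde g-g_b|\le CmN^2/\sigma$ in $Z$. For $|\xi|\ge1/(2N)$ this is immediate from (3.7) and the formula for $\mu$. For $|\xi|<1/(2N)$, (3.5) and (3.6) give

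$$\phi'(\tilde u)-\phi'(u_b)+m\theta'\log\sigma=-A_1\,\partial_t^2w+A_2\,(u_b-u_*)F,$$

where

$$A_1=\int_0^1\phi''(u_b+F-\lambda\partial_t^2w)\,d\lambda,\qquad A_2=\int_0^1\!\!\int_0^1\phi'''\big(u_*+\lambda(u_b-u_*)+\lambda'F\big)\,d\lambda\,d\lambda' .$$

For $i\le2$ we have $|D^iA_1|+|D^iA_2|\le C\sigma^{-i}$ and $|D^i(u_b-u_*)|\le C\sigma^{1-i}$. By (3.7), the Laplacian of the right-hand side is $O(mN/\sigma)$. Finally, $\Delta(m\theta'\log\sigma)=\partial_t\mu+O(mN)$. ∎

**The target function.** The pair $(\tilde u,\mu)$ violates complementarity only by $O(\epsilon^2)$. We now correct it to an exact solution and combine the corrections for all $j$.

**Lemma 3.5.** *There is $y_0\in L^2(\Omega)$ such that the solution of (1.1) satisfies, for all large $j$ and all $z\in K\cap H^2(\Omega)$,*

$$\|u-\tilde u\|_{L^2(Z)}\le\epsilon^{\frac1{2r}},\qquad\langle\nu,y-z\rangle\ge\int\mu\,(1-\partial_tz)-\epsilon^{\frac1{2r}}\big(1+\|\Delta z\|\big). \tag{3.8}$$

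*Proof.* Call a quantity *negligible* if it is at most $CN^C\epsilon^{1/r}$.

*Step 1: an auxiliary problem.* Let $\bar u,\bar y,\bar\nu$ belong to problem (1.1) with target $\tilde y+\tilde g$. These targets are bounded in $L^2(\Omega)$, so $\|\bar u\|_{L^\infty}\le C$ by Theorem 1.2. At the feasible control $\tilde u$, the functional (1.4) equals $-\partial_t\mu$. Inequality (1.8) at $\tilde u$ and Lemma 3.4 give

$$c\|\bar u-\tilde u\|_{L^r}^r\le\int\mu\,\partial_t(\bar y-\tilde y)\le\int\mu\,(1-\partial_t\tilde y)\le C\epsilon^2 .$$

By interpolation, $\bar u-\tilde u$ is negligible in $L^{2r}(\Omega)$. Since $2r>3$, $\bar y-\tilde y$ is negligible in $C^1(\bar\Omega)$.

By (3.3), $|\nabla\bar y|<1$ in the shell $V_6\setminus\bar V_1$. So $\bar\nu=0$ there by (1.5), that is,

$$\Delta\big(\phi'(\bar u)-\phi'(u_b)\big)=\bar y-b\qquad\text{in }V_6\setminus\bar V_1 .$$

We apply interior Schauder estimates on balls of radius $c/N$. They show that $\phi'(\bar u)-\phi'(u_b)$ is negligible in $C^{2,1/2}$ on a slightly smaller shell. The same holds for $\bar u-u_b$, because $\Lambda$ is smooth. A second application shows that $\bar y-b$ is negligible in $C^4(V_5\setminus\bar V_2)$.

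*Step 2: localization.* Take $\zeta\in C_c^\infty(V_4)$ with $0\le\zeta\le1$, $\zeta=1$ on $V_3$ and $|D^i\zeta|\le CN^i$. Set

$$y_j:=b+\zeta(\bar y-b),\qquad u_j:=-\Delta y_j,\qquad\nu_j:=\zeta\bar\nu,\qquad g_j:=\nu_j-\Delta\phi'(u_j).$$

By Step 1 and (3.3), $y_j\in K$ and $\|u_j\|_{L^\infty}\le C$. The support of $\nu_j$ lies in $\bar V_1$.

In $V_3$ we have $g_j-\tilde g=\tilde y-\bar y$. Outside $\bar V_2$ we have $g_j-\tilde g=-\Delta(\phi'(u_j)-\phi'(u_b))$. Hence $g_j-\tilde g$, $u_j-\tilde u$ and $\phi'(u_j)-\phi'(\tilde u)$ are supported in $V_4$ and negligible in $L^2(\Omega)$. Consequently

$$\Big|\langle\nu_j,z\rangle-\int\mu\,\partial_tz\Big|\le CN^C\epsilon^{1/r}\|\Delta z\|\qquad\forall z\in H^2(\Omega)\cap H_0^1(\Omega). \tag{3.9}$$

If $z\in K$, then $\bar y+\lambda\zeta(z-\bar y)\in K$ for small $\lambda>0$, since $|\nabla\bar y|<1$ on the compact support of $\nabla\zeta$. Thus (1.5) gives

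$$\langle\nu_j,\bar y-z\rangle\ge0\qquad\forall z\in K. \tag{3.10}$$

*Step 3: superposition.* With sums over $j\ge j_0$ and $j_0$ large, define

$$u:=u_b+\sum_j(u_j-u_b),\qquad g:=g_b+\sum_j(g_j-g_b),\qquad y:=\mathcal Gu,\qquad y_0:=y+g.$$

The summands have disjoint supports. So $u$ is bounded, $y=b+\sum_j(y_j-b)\in K$, and $y=\bar y$ on the $j$-th set $V_3$. The series for $g$ converges in $L^2(\Omega)$ by Lemma 3.4 and Step 2.

Since $g_b+\Delta\phi'(u_b)=0$, every $z\in K\cap H^2(\Omega)$ satisfies

$$\int_\Omega g\,(y-z)+\int_\Omega\phi'(u)\,\Delta(y-z)=\sum_j\langle\nu_j,y-z\rangle .$$

Each term on the right is nonnegative by (3.10). For $z=\mathcal Gv$ the left side is $J'(u)(v-u)$, so $u$ solves (1.1). The left side then equals $\langle\nu,y-z\rangle$. Keeping only the $j$-th term, and using (3.9) and the fact that $\int\mu(1-\partial_t\bar y)$ is negligible, we obtain the second estimate in (3.8). The first follows from Step 1. ∎

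*Proof of Theorem 3.1.* Take $y_0$ from Lemma 3.5. Given a small $h$, let $j$ be the least integer with $N=e^j\ge6r\ell$. Then

$$c\,\ell^{-4}\le m\le C\ell^{-4},\qquad\epsilon^{\frac1{2r}}\le h^3,$$

and Lemma 3.3 applies with $a'=a_j$. Put

$$\rho:=H\ell^{-10},\qquad\mathcal O:=\{t\in I_0,\ |\xi|<3\rho\}.$$

Note that $\epsilon/\rho$, $h/\rho$ and $N\rho$ all tend to zero with $h$.

*Step 1: the discrete slope is almost 1 in $\mathcal O$.* Let $z:=S_{\rho^2}y_h\in K$. Then $\|\Delta z\|\le C/\rho$, and $h^{s+1}\rho^{-s}=hH\ell^{10s}\le H^2$. So (3.8), (2.4) and Theorems 2.2, 2.3 give

$$\int\mu\,(1-\partial_tz)\le J_h(u_h)-J(u)+CH^2\le C\ell H^2. \tag{3.11}$$

Extend $y_h$ by zero, and let $\Gamma_\tau$ be the heat kernel of $\mathbb R^3$. The function $S_\tau y_h-\Gamma_\tau*y_h$ is caloric in $\Omega$, uniformly bounded, and initially zero. Extending it by zero to $\tau<0$ and using interior estimates, we see that its gradient is $O(\tau)$ on $B$. Hence

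$$\int\mu\,(1-\partial_tz)\ge\int_{\mathbb R^3}(\Gamma_{\rho^2}*\mu)\,(1-\partial_ty_h)-C\rho^2 .$$

The last integrand is nonnegative. Since $\int_{|\xi|<\epsilon}2\epsilon^2\sigma^{-4}d\xi=\pi$, we have $\Gamma_{\rho^2}*\mu\ge cm\rho^{-2}$ on $\mathcal O$. Therefore

$$\|1-\partial_ty_h\|_{L^1(\mathcal O)}\le C\ell^5H^2\rho^2. \tag{3.12}$$

*Step 2: a moment of $u$ is large.* Let $\partial:=\partial/\partial\xi_1$ and $n:=s-1\ge1$. Choose a closed disc of radius less than $\frac12$ around $(1,0)$ on which $\partial^n\log|\xi|\ne0$. Let $\psi_2$ be smooth and supported in this disc, and let $\psi_1\in C_c^\infty(I_0)$. Take both nonnegative and nonzero, and put

$$\psi:=\psi_1(t)\,\psi_2(\xi/\rho),\qquad\Psi:=\partial^n\psi .$$

On $\operatorname{supp}\psi$, (3.5) gives

$$\partial^nF=-\Lambda'\big(\phi'(u_*+F)\big)\,m\theta'\,\partial^n\log\sigma+O(m^2\rho^{-n}).$$

The other two terms in (3.6) contribute $O(1+\rho^{2-n})=o(m\rho^{-n})$ to $\partial^n\tilde u$. So $\partial^n\tilde u$ has one sign on $\operatorname{supp}\psi$, and its modulus there is at least $cm\rho^{-n}$. Integration by parts and the first estimate in (3.8) yield

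$$\Big|\int_\Omega u\,\Psi\Big|\ge c\,\ell^{-4}\rho^{3-s}. \tag{3.13}$$

*Step 3: the same moment of $u_h$ is small.* The discrete state equation gives

$$\int_\Omega u_h\Psi=-\int_\Omega y_h\Delta\Psi+\int_\Omega u_h(\Psi-R_h\Psi).$$

By Lemma 3.3 and (3.12), the first term is bounded in modulus by

$$Ch^{-s}\ell^5H^2\rho^2=C\ell^5(\rho/H)^{s-1}\rho^{3-s}\le C\ell^{-5}\rho^{3-s}.$$

By (2.1), the second is bounded in modulus by

$$Ch^{s+1}\rho^{1-2s}=C\,(h/H)\,\ell^{10(s+2)}\rho^{3-s}.$$

Both bounds are $o(\ell^{-4}\rho^{3-s})$. So (3.13) also holds for $u-u_h$, with a smaller constant.

Let $1\le q\le\infty$ and let $q'$ be the conjugate exponent. Then $\|\Psi\|_{L^{q'}}\le C\rho^{3-s-2/q}$, and Hölder's inequality gives

$$\|u-u_h\|_{L^q}\ge c\,\ell^{-4}\rho^{2/q}.$$

The choices $q=r$ and $q=\infty$ prove the theorem. ∎

**Finitely many constraints.** On a box, the same orders hold when the constraint is imposed at a fixed number of points per element.

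**Proposition 3.6.** *Let $\Omega$ be a box. Fix a quadrature rule on the reference simplex that has positive weights and is exact for degree $3k-1$. In (2.3), impose $|\nabla(y_h|_T)|\le\delta$ only at its nodes $x_{T,i}\in T$. Then Theorems 2.2, 2.3 and 3.1 remain valid.*

*Proof.* The competitors $\hat u$ remain feasible. The inclusion $y_h\in K$ was used only to obtain $S_{\rho^2}y_h\in K$ for $\rho\in\{H,H\ell^{-10}\}$, and to pass from (3.11) to (3.12).

Exactness for degree $2k-2$ gives $\|\nabla y_h\|_{L^\infty}\le C$. It also shows that the nodal values determine polynomials of degree $k-1$. Extend $y_h$ by odd reflection, and reflect the meshes and nodes with it. Then $S_\tau y_h=\Gamma_\tau*y_h$, where $\Gamma_\tau$ is now the heat kernel of $\mathbb R^d$.

For a unit vector $a'$, the function $f:=\delta-\partial_{a'}y_h$ is nonnegative at the nodes. Denote the weights by $\varpi_{T,i}$. Expanding the kernel to degree $2k$ on each element gives

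$$\delta-\partial_{a'}S_{\rho^2}y_h(x)=\sum_{T,i}\varpi_{T,i}\,\Gamma_{\rho^2}(x-x_{T,i})\,f|_T(x_{T,i})+O\big((h/\rho)^{2k+1}\big).$$

Since $(h/H)^{2s}=H^2$, the remainder is $O(H^2)$. Thus $S_{\rho^2}y_h/(1+CH^2)\in K$. Using this function in (1.5) and (3.8) changes the estimates only by $O(H^2)$.

Finally take $a'=a_j$ and integrate the displayed formula against $\mu$. By norm equivalence, $\sum_i\varpi_{T,i}f|_T(x_{T,i})\ge c\|f\|_{L^1(T)}$. The bound $\Gamma_{\rho^2}*\mu\ge cm\rho^{-2}$ holds on all elements meeting $\mathcal O$. So (3.11) again implies (3.12). ∎

**Remark 3.7.** We have not proved sharpness for $d=2$, for $k=1$, for $2<r<3$, on meshes that violate (M), or for the error in the state. The upper bounds rest on Lemma 1.1. They do not cover the nonconvex domains and variable coefficients admitted in [14].
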